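# Mirrored Egger estimator and the exact minimax rate of MR-Egger regression under all-positive coding

Claude

*Autonomous unpublished manuscript*

## Abstract

MR-Egger regression is normally run under all-positive coding, in which each of the $p$ variants is oriented by its exposure-increasing allele. The recent rerandomized Egger estimator removes measurement-error bias and winner's curse bias, but only after replacing this coding, and with it the identifying assumption. We determine how far the conventional analysis can be repaired. The true orientation is itself observed with error, and we prove that as a result no estimator is uniformly root-$p$ consistent at a fixed instrument strength $\kappa$. When the effect-size density is within a constant factor of a Gaussian, the minimax error is $p^{-\theta(\kappa)/2}$ up to logarithmic factors, where $\theta(\kappa)<1$ solves an explicit equation. A new mirrored Egger estimator attains this rate. The root-$p$ rate returns exactly when $\kappa\gtrsim\log p$, and uniformly consistent estimation is possible exactly when $\kappa\ge p^{-o(1)}$. A polynomial loss persists even when the oriented direct effects are independent of instrument strength.

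**Keywords:** MR-Egger regression; directional pleiotropy; allele coding; measurement error; minimax rate.

## 1 Introduction

Two-sample Mendelian randomization (MR) estimates a causal effect from the associations of single nucleotide polymorphisms (SNPs) with an exposure and an outcome. MR-Egger regression [1] is the standard safeguard against directional pleiotropy. It fits an intercept and relies on the InSIDE assumption (Instrument Strength Independent of Direct Effect). This assumption depends on which allele of each SNP is counted [2, 3]. The convention, followed by the widely used software packages, is to count the allele that increases the exposure [2, 4].

MR-Egger is biased by measurement error in the SNP–exposure associations [5], and selecting strong SNPs adds winner's curse bias. For inverse-variance weighting (IVW), these biases are removed by the debiased [6] and rerandomized [7] estimators. Su et al. [8] carried both corrections over to Egger regression. Their REgger estimator, however, uses a coding that is fixed in advance by allele frequency. It therefore rests on a different InSIDE assumption from conventional MR-Egger, and neither assumption implies the other.

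Other work on coding does not close this gap. Lin et al. [3] documented the sensitivity of MR-Egger to orientation. Dudbridge et al. [9] proposed a coding-invariant method under another assumption. Hartwig et al. [10] showed that all-positive InSIDE is itself a coding-invariant statement about the true effects, with a natural interpretation. Ma et al. [4] use all-positive coding in an intercept test, on the grounds that the signs of selected SNPs can be read off accurately. To our knowledge, it has not been determined whether conventional MR-Egger can be corrected for weak instruments, or at what cost.

The problem is an errors-in-variables regression with a discontinuous regression function. Butucea and Taupin [11] gave upper bounds for such models using weighted estimating criteria, and asked whether the parametric rate is always attainable. Chen et al. [12] ruled out polynomial rates for non-analytic functionals of a bounded latent variable. Eckles et al. [13] chose weights by convex programming in a latent-variable discontinuity design. None of these gives the rate in the Egger model.

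In this paper, we find the minimax exponent of conventional MR-Egger at every instrument strength and construct an estimator that attains it. We also locate the thresholds for consistency and for the root-$p$ rate. The lower bounds answer the question of [11] negatively, in the minimax sense. The proofs use the duality between two-point bounds and linear estimation [14, 15], and potential theory of the kind used for stable extrapolation [16]. The main new step is the explicit solution of an extremal problem for entire functions.

## 2 Assumptions and Notation

For SNP $j$, let $\gamma_j$ be the effect on the exposure, $\alpha_j$ the direct effect on the outcome, and $\Gamma_j=\beta\gamma_j+\alpha_j$ the total effect. The target is the causal effect $\beta$. Genotypes are standardized, and all associations are divided by the typical size of a non-null $\gamma_j$. Fix constants $K>1$ and $B\ge3$.

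**Assumption 1 (Sampling).** The pairs $(\gamma_j,\alpha_j)$, $j=1,\dots,p$, are i.i.d. We observe $\hat\gamma_j=\gamma_j+\sigma Z_j$ and $\hat\Gamma_j=\Gamma_j+\sigma_YZ_j'$, where the $Z_j,Z_j'$ are standard normal and independent of each other and of the effects. The standard errors are known, and $K^{-1}\le\sigma_Y/\sigma\le K$.

**Assumption 2 (InSIDE under all-positive coding).** For some $\mu$,
$$E\{\operatorname{sgn}(\gamma)\alpha\mid\gamma\}=\mu\qquad\text{whenever }\gamma\ne0 .$$
Also $|\beta|\le B$ and $E(\alpha^4\mid\gamma)\le B^4$.

**Assumption 3 (Effect sizes).** The law of $\gamma$ is $\pi_0\delta_0+w(\gamma)G_0(d\gamma)$, where $\pi_0$ and $w$ are unknown and $K^{-1}\le w\le K$. Unless stated otherwise, $G_0=N(0,1)$.

Assumption 3 is a nonparametric enlargement of the usual point-normal model. Null SNPs are allowed, and their mean pleiotropy is not tied to $\mu$. The instrument strength is $\kappa=\sigma^{-2}$. The minimax risk is
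$$R_p=\inf_{\hat\beta}\ \sup\ E\big(|\hat\beta-\beta|\wedge1\big),$$
with the supremum taken over all laws satisfying Assumptions 1–3. We write $R_p^{\rm ind}$ for the risk over the smaller class in which $\operatorname{sgn}(\gamma)\alpha$ is independent of $\gamma$ given $\gamma\neq0$. This condition is called strong InSIDE in [10].

Assumption 2 says that the Egger regression line is correct for the true, correctly oriented effects. InSIDE is sometimes stated only as zero covariance, but that version permits no polynomial rate. To see this, let $\gamma\sim N(0,1)$ and $\Gamma\in\{\pm1\}$, with $E(\Gamma\mid\gamma)$ equal to either $0$ or $\sin\omega\gamma$, where $\omega^2=2(1+\kappa)\log p$. Since $|E(\sin\omega\gamma\mid\hat\gamma)|\le1/p$, the two models cannot be told apart. Yet their slopes $\operatorname{Cov}\{|\gamma|,\operatorname{sgn}(\gamma)\Gamma\}/\operatorname{Var}|\gamma|$ differ by order $1/\omega$, because $E\sin\omega|\gamma|\sim\sqrt{2/\pi}/\omega$ and $E\gamma\sin\omega\gamma=\omega e^{-\omega^2/2}$.

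Throughout, $\phi$ and $\phi_\sigma$ are the $N(0,1)$ and $N(0,\sigma^2)$ densities, and $f_0=G_0*\phi_\sigma$. For a function $h$, put
$$\|h\|^2=\int h^2f_0,\qquad Th(\gamma)=E\,h(\gamma+\sigma Z).$$
Constants $c,C>0$ may change from line to line. They may depend on $K$ and $B$, and on $\kappa$ when $\kappa$ is fixed.

## 3 Method

### 3.1 Orientation bias in MR-Egger

Under a fixed coding, InSIDE gives $E(\Gamma\mid\gamma)=\beta\gamma+\mu$. Only first and second moments are then needed. By Chebyshev's inequality, the debiased Egger estimator of [8] has error $O_p\{(1+\kappa^{-1})p^{-1/2}\}$ whenever $\kappa\sqrt p\to\infty$.

Under Assumption 2 we have instead
$$E(\Gamma\mid\gamma)=\beta\gamma+\mu\operatorname{sgn}(\gamma),\qquad\gamma\neq0.$$
Here IVW is biased whenever $\mu\ne0$, even for symmetric effect sizes. A SNP whose sign is misread enters the Egger regression with intercept $-\mu$ in place of $\mu$.

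One would like to give zero weight to every SNP with $\gamma\le0$ in the chosen orientation. A weight that can be estimated without bias has the form $g=Th$, and such a function is entire (compare [17]). It cannot vanish on a half-line unless it is zero. The question is how small it can be there at a given variance.

### 3.2 The mirrored Egger estimator

Call $h$ a *filter* if $h,h',h''$ are continuous with at most polynomial growth, and $g=Th$ satisfies $g\ge0$ and $\int g\phi=1$. The function $h$ itself may take negative values. Put $h_0=h$ and $h_{k+1}(x)=xh_k(x)-\sigma^2h_k'(x)$. Stein's identity gives $Th_k=\gamma^kg$.

We enter each SNP under both of its codings:
$$\hat m_k=\frac1{2p}\sum_{j=1}^p\sum_{\epsilon=\pm1}h_k(\epsilon\hat\gamma_j),\qquad
\hat n_k=\frac1{2p}\sum_{j=1}^p\sum_{\epsilon=\pm1}\epsilon\hat\Gamma_j\,h_k(\epsilon\hat\gamma_j).$$
The slope and intercept estimators are
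$$\hat\beta_h=\frac{\hat m_0\hat n_1-\hat m_1\hat n_0}{\hat m_0\hat m_2-\hat m_1^2},\qquad
\hat\mu_h=\frac{\hat m_2\hat n_0-\hat m_1\hat n_1}{\hat m_0\hat m_2-\hat m_1^2},$$
set to zero if the denominator vanishes. Neither depends on how the alleles were reported. The five averages are unbiased for the moments of an Egger regression on the true effects with weights $g$, so measurement error and winner's curse are accounted for. The remaining bias is controlled by the *leakage*
$$b(h)=g(0)+\int_{-\infty}^0(1+|\gamma|)\,g(\gamma)\phi(\gamma)\,d\gamma .$$

**Proposition 1.** *Let $h$ be a filter with $b(h)\le1$. Let $\tau=1+\int\gamma^2g\phi$, let $v$ be the variance of the density $g\phi$, and let $\nu^2$ bound the second moment of one SNP's contribution to each of the five averages. Then*
$$E\big(|\hat\beta_h-\beta|\wedge1\big)\le C\,\frac{\tau}{v}\Big\{|\mu|\,b(h)+\frac{\nu}{\sqrt p}\Big\},$$
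*where $C$ depends only on $K$ and $B$. If $h$ is a polynomial of degree at most $d$, then $\tau/v\le C(d+1)^2$, and for fixed $\kappa$ one may take $\nu=C(d+1)\|h\|$.*

This suggests minimizing
$$J(h)=b(h)+p^{-1/2}\|h\|.$$
The **mirrored Egger estimator** $\hat\beta_{\rm ME}$ is $\hat\beta_h$ for a minimizer of $J$ among polynomial filters of degree at most $(\log p)^2$. This is a finite-dimensional convex program that does not involve the data.

Instrument selection is the special case $h\ge0$, with $h$ proportional to a selection probability. For example, take $h(x)\propto\Phi\{(x/\sigma-\lambda)/\eta\}$, where $\Phi$ is the normal distribution function. Then $h_1/h_0$ is the one-sided Rao–Blackwellized estimate of [7], and $\hat\beta_h$ is a smoothed all-positive version of REgger. All such rules face the following limit.

**Proposition 2.** *Every filter with $h\ge0$ has $J(h)\ge p^{-\kappa/(1+2\kappa)}$.*

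### 3.3 The minimax rate

For $\kappa>0$, let $t$ be the unique positive number with $2\kappa\sinh^2t>1$ and
$$\sum_{n\ge1}a_n=\frac12,\qquad\text{where } a_n=\frac1{2\kappa\sinh^2(nt)-1}.\tag{1}$$
It exists because the sum decreases from $\infty$ to $0$ over this range of $t$. Let $\theta=\theta(\kappa)$ be the root in $(0,1)$ of
$$\sum_{n\ge1}a_n\big(1+\kappa-\kappa e^{-2nt}\big)\sinh(n\theta t)=\frac12\coth\frac{\theta t}2 .\tag{2}$$
Appendix S.2 shows that there is exactly one such root.

**Theorem 1 (Exact exponent).** *Fix $\kappa>0$. For all large $p$,*
$$\frac{c\,p^{-\theta/2}}{\log p}\ \le\ R_p\ \le\ \sup E\big(|\hat\beta_{\rm ME}-\beta|\wedge1\big)\ \le\ (\log p)^C\,p^{-\theta/2}.$$
*Moreover, $2\kappa/(1+2\kappa)<\theta<1$.*

The optimal rate is thus polynomially slower than $p^{-1/2}$ at every fixed strength. It is also polynomially faster than the best value of $J$ available to any selection rule. The lower bound holds however close $K$ is to $1$.

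**Theorem 2 (Thresholds).** *Let $\kappa=\kappa_p$ vary with $p$.*

*(a) $R_p\to0$ if and only if $\log(1+1/\kappa_p)=o(\log p)$.*

*(b) $R_p=O(p^{-1/2})$ if and only if $\liminf\kappa_p/\log p>0$. In that case a nonnegative filter attains the rate.*

Under a fixed coding, $\kappa_p\sqrt p\to\infty$ suffices for (a) and $\liminf\kappa_p>0$ suffices for (b).

Strong InSIDE supplies extra moment equations. They improve the rate, but they do not restore $p^{-1/2}$.

**Theorem 3 (Strong InSIDE).** *Fix $\kappa>0$. For all large $p$,*
$$c\,(\log p)^{-1/2}\,p^{-(1+\theta)/4}\ \le\ R_p^{\rm ind}\ \le\ (\log p)^C\,p^{-1/(4-2\theta)}.$$
*The lower bound holds even if $\alpha=\mu\operatorname{sgn}(\gamma)$ exactly.*

The obstruction is not special to Gaussian effect sizes.

**Theorem 4 (Other effect-size laws).** *Fix $\sigma$, and let $G_0$ be any symmetric law with a density and finite variance. Then $\sqrt p\,R_p\ge\sqrt p\,R_p^{\rm ind}\to\infty$. If $G_0$ is uniform on $[-1,1]$, then*
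$$R_p\ge\exp(-C\log p/\log\log p)\qquad\text{and}\qquad R_p^{\rm ind}=p^{-1/4+o(1)}.$$

## 4 Numerical illustration

The table gives rounded solutions of (1)–(2). The last three columns list the exponent $r$ in a rate $p^{-r}$. Under a fixed coding, $r=0.50$ in every row.

| $\kappa$ | $t$ | $\theta$ | Selection (Proposition 2) | Minimax (Theorem 1) | Strong InSIDE (Theorem 3) |
|---|---|---|---|---|---|
| 0.1 | 2.07 | 0.60 | 0.08 | 0.30 | 0.36–0.40 |
| 0.5 | 1.33 | 0.79 | 0.25 | 0.40 | 0.41–0.45 |
| 1 | 1.05 | 0.86 | 0.33 | 0.43 | 0.44–0.47 |
| 5 | 0.55 | 0.96 | 0.45 | 0.48 | 0.48–0.49 |

With strong instruments, selection gives up little in the exponent. With weak instruments, as for highly polygenic traits, filters that take negative values gain a great deal.

## 5 Discussion

Conventional MR-Egger suffers from a third bias, caused by uncertain orientation, in addition to measurement error and winner's curse. Unlike the other two, it cannot be removed at the parametric rate. The change of coding in [8] is therefore essential to its root-$p$ behavior at fixed instrument strength. An analyst who keeps all-positive InSIDE can rely on corrected selection when $\kappa\gtrsim\log p$. For fixed $\kappa$, the mirrored Egger estimator attains the best possible exponent.

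Several limitations remain. The results are asymptotic, the logarithmic factors are not sharp, and we have not studied finite-sample performance or limiting distributions. The optimal filter uses $\kappa$. We assume independent SNPs, common standard errors and a non-vanishing proportion of non-null effects. Finally, the two exponents in Theorem 3 do not match, so the exact exponent under strong InSIDE with Gaussian tails remains open.

## Appendix

### S.1 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $(\gamma^*,\alpha^*)=\epsilon(\gamma,\alpha)$, with $\epsilon$ an independent random sign. Then $\gamma^*$ satisfies Assumption 3, and $E(\alpha^*\mid\gamma^*)=\mu\operatorname{sgn}\gamma^*$, where $\operatorname{sgn}0=0$. Write $m_k,n_k$ for the means of $\hat m_k,\hat n_k$, and $b=b(h)$. Then $m_k=E\{\gamma^{*k}g(\gamma^*)\}$, so $|m_k|\le C\tau$. For $k=0,1$,
$$|n_k-\beta m_{k+1}-\mu m_k|=\big|\mu E\{(\operatorname{sgn}\gamma^*-1)\gamma^{*k}g(\gamma^*)\}\big|\le2K|\mu|b .$$
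With $\gamma'$ an independent copy of $\gamma^*$,
$$m_0m_2-m_1^2=\tfrac12E\{g(\gamma^*)g(\gamma')(\gamma^*-\gamma')^2\}\ge v/K^2 .$$

Let $\Delta$ be the largest absolute sampling error of the five averages, so that $E\Delta^2\le5\nu^2/p$. The residuals $\hat e_k=\hat n_k-\beta\hat m_{k+1}-\mu\hat m_k$ are at most $C(|\mu|b+\Delta)$ in absolute value. With $\hat D=\hat m_0\hat m_2-\hat m_1^2$,
$$\hat\beta_h-\beta=(\hat m_0\hat e_1-\hat m_1\hat e_0)/\hat D,\qquad\hat\mu_h-\mu=(\hat m_2\hat e_0-\hat m_1\hat e_1)/\hat D .$$
Note that $v\le\tau$. On the event $\Delta\le cv/\tau$ we have $\hat D\ge v/(2K^2)$, and hence
$$|\hat\beta_h-\beta|+|\hat\mu_h-\mu|\le C(\tau/v)(|\mu|b+\Delta).\tag{S1}$$
Off this event the loss is at most $1\le\tau\Delta/(cv)$. This proves the first claim.

Now let $h$, and hence $g$, be a polynomial of degree at most $d$. Then $g=|q|^2$ on $\mathbb R$ for a complex polynomial $q$ of degree at most $d/2$. The function $\psi=q\sqrt\phi$ is a unit-norm combination of Hermite functions of order at most $d/2$, so
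$$\int|\psi'|^2+\tfrac14\int\gamma^2|\psi|^2\le(d+1)/2 .$$
Heisenberg's inequality $v\int|\psi'|^2\ge1/4$ and the bound $\sup|\psi|^2\le\|\psi\|_2\|\psi'\|_2$ give
$$\tau\le2d+3,\qquad v\ge\frac1{2(d+1)},\qquad\sup g\phi\le\sqrt{d+1}.\tag{S2}$$

By the Hermite recurrences, multiplication by $x$ and differentiation increase the norm $\|\cdot\|$ of a polynomial of degree at most $d+1$ by a factor of at most $C\sqrt{d+1}$. The law of $\gamma^*$ is at most $\delta_0+KG_0$, and $\phi_\sigma\le\sqrt{1+\kappa}\,f_0$. Also $E(\hat\Gamma^2\mid\gamma,\hat\gamma)\le C(1+\gamma^2)$, and $E(\gamma^2\mid\hat\gamma)\le1+\hat\gamma^2$ under $G_0$. So we may take
$$\nu=C\big(\|h_2\|+\|h_1\|+\|h_0\|+\|xh_1\|+\|xh_0\|\big)\le C(d+1)\|h\| .\qquad\square$$

**Proof of Proposition 2.** Put $l=\log p/(1+2\kappa)$ and $\lambda^2=2(1+\sigma^2)l$. We have $f_0\le e^{\kappa l}\phi_\sigma$ on $[-\lambda,\lambda]$, and $f_0$ has mass at most $e^{-l}$ outside this interval. Since $h\ge0$,
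$$1=\int hf_0\le e^{\kappa l}g(0)+e^{-l/2}\|h\|\le p^{\kappa/(1+2\kappa)}J(h).\qquad\square$$

### S.2 An extremal problem for entire functions

Write $z=x+iy$ and $s=1+2\kappa$, and put
$$Q(z)=\tfrac12(y^2-x^2/s),\qquad Q_+(z)=(1+\kappa)Q(z)+\tfrac12\operatorname{Re}z^2=\tfrac\kappa2(y^2+x^2/s).$$
Extend $a_n$ to all $n\in\mathbb Z$ by the formula in (1). Then $a_0=-1$ and $\sum_{n\in\mathbb Z}a_n=0$. Define
$$W(\zeta)=\sum_{n\in\mathbb Z}a_ne^{in\zeta},\qquad\Xi(\zeta)=\sum_{n\in\mathbb Z}a_n\cosh(nt)e^{in\zeta},$$
$$\Psi(\zeta)=-W(\zeta)+(1-1/s)\,\Xi(\zeta-it).$$
The two series converge for $|\operatorname{Im}\zeta|<2t$ and $|\operatorname{Im}\zeta|<t$, respectively. We work on the cylinder $\mathcal C=\{0\le\operatorname{Im}\zeta\le t\}$, with $\operatorname{Re}\zeta$ taken modulo $2\pi$. Its *inner* circle is $\operatorname{Im}\zeta=0$, and its *outer* circle is $\operatorname{Im}\zeta=t$.

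**Step 1: $W$ is conformal.** Let $t_0\in(0,t)$ satisfy $2\kappa\sinh^2t_0=1$. Then
$$2\kappa\sinh^2u-1=\tfrac\kappa2e^{2u}(1-e^{2t_0-2u})(1-e^{-2t_0-2u}).$$
Expanding the reciprocal in geometric series gives numbers $c_k>0$ such that, for $n\ge1$,
$$a_n=\sum_{k=2,4,\dots}c_ke^{-knt},\qquad a_n\cosh nt=\sum_{k=1,3,\dots}c_ke^{-knt}.$$
Summing over $n$ yields $W(\zeta)=\Phi_e(\cos\zeta)$ and $\Xi(\zeta)=\Phi_o(\cos\zeta)$, where
$$\Phi_e(u)=-1+\sum_{k=2,4,\dots}c_k\frac{u-e^{-kt}}{\cosh kt-u}$$
and $\Phi_o$ is the same expression summed over odd $k$.

The $k$th fraction has divided difference $\sinh kt/\{(\cosh kt-u)(\cosh kt-u')\}$. So both functions preserve the sign of the imaginary part, and both increase on the real axis to the left of their first pole. If $u,u'$ lie in the closed upper half-plane with real parts below $\cosh2t$, the divided differences for even $k$ all have argument in $[0,\pi)$. Their weighted sum is therefore nonzero. Hence $\Phi_e$ is injective on $\operatorname{Re}u<\cosh2t$ (a classical argument; compare [18]).

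It follows that $\Phi_e$ maps the filled ellipse $\cos\mathcal C$ conformally onto the closure of a domain $\Omega$ with analytic boundary. Thus $W$ maps the interior of $\mathcal C$ conformally onto $\Omega\setminus I$, where $I=[W(\pi),0]\subset\Omega$. Each half of the inner circle is mapped monotonically onto $I$. On that circle, $W'$ vanishes only at $0$ and $\pi$, where it has simple zeros. In particular, $W$ has a double zero at $0$.

**Step 2: boundary values of $\Psi$.** For real $\xi$ we have $\operatorname{Re}W(\xi+it)=\Xi(\xi)$. So on the outer circle, with $W=x+iy$,
$$\Psi=-x/s-iy=Q_x-iQ_y .\tag{S3}$$
The Fourier coefficients of $\Psi$ are $\Psi_n=a_n\{(1-1/s)e^{nt}\cosh nt-1\}$. They satisfy $\Psi_n+\Psi_{-n}=2/s$ and $-s\Psi_{-n}=a_n(1+\kappa-\kappa e^{-2nt})$. Therefore
$$s\Psi(\zeta)=i\Big\{\cot\frac\zeta2+2\sum_{n\ge1}a_n(1+\kappa-\kappa e^{-2nt})\sin n\zeta\Big\}.\tag{S4}$$
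So $\Psi$ is purely imaginary on the inner circle, and its only pole in $\mathcal C$ is a simple pole at $0$.

By (S4), $\Psi(i\eta)$ decreases strictly from $+\infty$ as $\eta$ runs over $(0,t]$. By (S3), $\Psi(it)=-W(it)/s<0$. There is thus exactly one zero $\zeta_*=i\theta t$, with $0<\theta<1$, and the equation $\Psi(\zeta_*)=0$ is (2). Put $x_*=W(\zeta_*)>0$.

**Step 3: harmonic measure.** Let $\omega$ be the harmonic measure of $\mathcal C$ at $\zeta_*$. It has a bounded density and gives mass $\theta$ to the outer circle. The product $\Psi W$ is holomorphic on $\mathcal C$ and vanishes at $\zeta_*$. Its real part is $0$ on the inner circle, and by (S3) it is $2Q(W)$ on the outer circle. Hence
$$\int_{\rm outer}Q(W)\,d\omega=0.\tag{S5}$$

Next apply the mean value property to $u(W)$, where $u(z)=\operatorname{Re}(x_*z-z^2/2)$. We have $u<0$ on the negative axis and $u\le Q+x_*^2/\{2(1-1/s)\}$ everywhere. With (S5), this gives $x_*^2/2<\theta x_*^2/\{2(1-1/s)\}$, that is,
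$$\theta>2\kappa/(1+2\kappa).\tag{S6}$$

**Lemma 1.** *Let $F$ be entire, let $a>0$, and put $N=\int_{-\infty}^0|F|$. If $|F|\le Me^{aQ}$ on $\mathbb C$, then*
$$|F(x)|\le C\,(N/x)^{1-\theta}M^\theta\qquad\text{for all }x>0 .$$
*If instead $|F(z)|\le Me^{a|z|^2}$, the same bound holds with an extra factor $e^{Cax^2}$. Here $C$ depends only on $\kappa$.*

*Proof.* Put $\lambda=x/x_*$. By subharmonicity, $\log|F(x)|\le\int\log|F(\lambda W)|\,d\omega$. In the first case, the outer circle contributes at most $\theta\log M$, by (S5) and the homogeneity of $Q$. In the second case it contributes at most $\theta\log M+Cax^2$.

On the inner circle, $\log|W'|$ is integrable and
$$\int_0^{2\pi}|F(\lambda W)||W'|\,d\xi\le2N/\lambda .$$
Write $\log|F(\lambda W)|=\log|F(\lambda W)W'|-\log|W'|$ and apply Jensen's inequality to the first term. The inner circle then contributes at most $(1-\theta)\log(N/\lambda)+C$. $\square$

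The next lemma provides the matching extremal function.

**Lemma 2.** *There are $x_1>0$ and a subharmonic function $U$ on $\mathbb C$ with $U(\bar z)=U(z)$, uniformly Hölder continuous of order $1/2$ at distances below $1$, such that:*

*(i) $U\le1+Q_+$ and $U(z)\le C\log(2+|z|)$ on $\mathbb C$;*

*(ii) $U(x)\le x^2/2$ for $x\le0$;*

*(iii) $U$ is harmonic near $x_1$, and $U(x_1)=\theta+x_1^2/2$.*

*Proof.* The function $\Psi W'$ is holomorphic on $\mathcal C$ and purely imaginary on the inner circle. Hence
$$V(W(\zeta))=\operatorname{Re}\int_0^\zeta\Psi W'\,d\zeta$$
defines a single-valued continuous function on $\bar\Omega$. It vanishes on $I$, is harmonic on $\Omega\setminus I$, is even in $y$, and satisfies $V_x-iV_y=\Psi$. By (S3), $V-Q$ has zero gradient on $\partial\Omega$, so it equals a constant $A$ there. Extend $V$ by $A+Q$ outside $\Omega$.

The extension is $C^1$ across $\partial\Omega$ and has Laplacian $1-1/s>0$ outside, so it is subharmonic off $I$. It is locally Hölder of order $1/2$, because near $I$ it is a smooth function of $\zeta=\arccos\Phi_e^{-1}(z)$.

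*The bound $V\le A+Q$.* In $\Omega\cap\{y>0\}$,
$$\partial_y(V-Q)=-\operatorname{Im}(\Psi+W)=-(1-1/s)\operatorname{Im}\Phi_o\{\cos(\zeta-it)\}>0 .$$
The inequality holds because, for $0<\operatorname{Im}\zeta<t$, the imaginary parts of $\cos\zeta$ and $\cos(\zeta-it)$ have opposite signs, and $y>0$ means $\operatorname{Im}\cos\zeta>0$. Moving vertically until we reach $\partial\Omega$ gives $V\le A+Q$ everywhere.

*Subharmonicity on $I$.* The same inequality gives $V_y>0$ in $\Omega\cap\{y>0\}$. So $V\ge0$ near each interior point of $I$, and the sub-mean property holds there. The two endpoints are removable for a continuous function.

*The negative axis.* For $0\le\eta\le t$,
$$\Psi(\pi+i\eta)=-\Phi_e(-\cosh\eta)+(1-1/s)\Phi_o\{-\cosh(t-\eta)\}.$$
This increases in $\eta$ from $\Psi(\pi)=0$. So $V_x\ge0$ on the real points of $\Omega$ to the left of $I$. Further left, $V_x=-x/s>0$. Hence $V\le0$ on $(-\infty,0]$.

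*The value at $x_*$.* The harmonic function $V(W)-\frac12\operatorname{Re}(\Psi W)$ equals $0$ on the inner circle and $A$ on the outer circle. It therefore equals $A\operatorname{Im}\zeta/t$, and $V(x_*)=\theta A$. Since $V_x>0$ on $(0,x_*)$, we have $A>0$.

*Rescaling.* Put $A'=(1+\kappa)A$ and
$$U_0(z)=V(\sqrt{A'}z)/A+\tfrac12\operatorname{Re}z^2,\qquad x_1=x_*/\sqrt{A'}.$$
Then $U_0$ satisfies (ii), (iii) and $U_0\le1+Q_+$, with equality outside a compact set. It remains to reduce its growth.

*Logarithmic growth.* Let $D$ be a closed disc about $0$ whose interior contains that compact set and $x_1$. For $z_0\in D$, put $\lambda_0=(\partial_x-i\partial_y)Q_+(z_0)$ and
$$l_{z_0}(z)=Q_+(z_0)+n\log|1+\lambda_0(z-z_0)/n| .$$
We have $\log|1+u|\le\operatorname{Re}u+|u|^2/2$, and $Q_+$ is strongly convex. So for a fixed large $n$, $l_{z_0}\le Q_+$ for all $z_0\in D$.

The supremum $l=\sup_{z_0\in D}l_{z_0}$ is nonnegative, since $l_0=0$. It is also Lipschitz, because the functions $\max(l_{z_0},0)$ are uniformly so. Hence it is subharmonic. It equals $Q_+$ on $D$ and grows logarithmically. Take $U=U_0$ on $D$ and $U=1+l$ outside $D$. Then $U=1+l$ near $\partial D$, so $U$ is subharmonic, and $U\le U_0$. $\square$

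### S.3 Construction of filters

**Lemma 3.** *Fix $\kappa$. For every large $M$ there is a polynomial filter $h$ of degree at most $C\log M$ with*
$$b(h)\le(\log M)^CM^{-\theta},\qquad\|h\|\le(\log M)^CM^{1-\theta}.$$

*Proof.* We use Hörmander's theorem [19, Theorem 4.4.2]. If $\varphi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial u=f$ has a solution with
$$\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\varphi}.$$

Put $L=\frac12\log M$. On a disc about $x_1$, write $U=\operatorname{Re}H$ with $H$ holomorphic. Let $\chi$ be a smooth cutoff supported in this disc and equal to $1$ near $x_1$. Apply the theorem with $\varphi=2LU$ and $f=e^{LH}\bar\partial\chi/(z-x_1)$. The right-hand side does not depend on $L$. The function $q=\chi e^{LH}-(z-x_1)u$ is entire, and
$$|q(x_1)|=e^{LU(x_1)},\qquad\int|q|^2e^{-2LU}(1+|z|^2)^{-3}\le C .$$
The sub-mean inequality on discs of radius $L^{-2}$, together with the Hölder continuity of $U$, gives
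$$|q(z)|\le CL^2(1+|z|)^3e^{LU(z)} .$$
By Lemma 2(i), $q$ is a polynomial of degree at most $CL$.

Define $g$ by $g(\sqrt{2L}\,z)=q(z)\overline{q(\bar z)}$. This is a real polynomial, nonnegative on $\mathbb R$, and
$$|g(\sqrt{2L}\,z)|\le CL^4(1+|z|)^6e^{2LU(z)}.\tag{S7}$$
Let $h$ be the polynomial with $Th=g$. We bound three quantities before normalizing.

*Mass.* By Lemma 2(iii), $g\phi$ equals $M^\theta/\sqrt{2\pi}$ at the point $\sqrt{2L}\,x_1$. So (S2) gives $\int g\phi\ge cL^{-1/2}M^\theta$.

*Leakage.* On $x\le0$, the function $U(x)-x^2/2$ is nonpositive, and it is at most $-x^2/4$ for large $|x|$. So (S7) gives $b(h)\le L^C$.

*Norm.* Let $\mathcal Z$ be the complex Gaussian variable with density proportional to $e^{-2Q_+}$. Its real and imaginary parts have variances $1+\sigma^2/2$ and $\sigma^2/2$. Then
$$\|h\|^2=E|g(\mathcal Z)|^2,$$
which is the planar orthogonality of Hermite polynomials [20]. To check it, take $h=e^{ux}$ and $h=e^{u'x}$. The two corresponding bilinear forms both equal $\exp\{(1+\sigma^2)(u+u')^2/2\}$, and we differentiate at $u=u'=0$. Now (S7) and Lemma 2(i) give
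$$\|h\|^2\le CL^9\int_{\mathbb C}(1+|z|)^{12}e^{4L(U-Q_+)}\le CL^9M^2 .$$
Dividing $h$ by $\int g\phi$ completes the proof. $\square$

### S.4 Two indistinguishable models

For $h\in L^2(f_0)$, write $N(h)=\int_{-\infty}^0|Th|\,dG_0$. Jensen's inequality gives $\|Th\|_{L^2(G_0)}\le\|h\|$.

**Lemma 4.** *Let $G_0$ be symmetric, with a density and finite variance. Suppose that $\Lambda\ge1$ satisfies $p\,G_0(|\gamma|>\Lambda)\le1/10$ and*
$$\int_0^\infty\gamma\,|Th|\,dG_0\le\Lambda\{N(h)+p^{-1/2}\|h\|\}\qquad\text{for all }h\in L^2(f_0).\tag{S8}$$
*Then $R_p\ge c/\Lambda$, with $c$ depending only on $K$. If also $\sigma$ is fixed and $\Lambda\le\sqrt p$, then $R_p^{\rm ind}\ge c(\Lambda\sqrt p)^{-1/2}$, with $c$ free of $p$ and $\Lambda$. This second bound uses only laws with $\alpha=\mu\operatorname{sgn}\gamma$.*

*Proof.* The idea is to give a few SNPs the opposite orientation label, which tilts the Egger line, and to conceal them by perturbing the effect-size density.

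Fix a small $\varepsilon\le1/10$ and put $\delta=\varepsilon/(2\Lambda)$. Let $\rho(\gamma)=\delta\gamma/(2-\delta\gamma)$ for $0<\gamma\le2\Lambda$, and $\rho(\gamma)=0$ for larger $\gamma$. Then $0\le\rho\le\min(\delta\gamma,\varepsilon)$.

*The perturbation.* For a bounded function $u_n$ on $(0,\infty)$, (S8) gives
$$\Big|\int_0^\infty u_n\rho\,Th\,dG_0\Big|\le\tfrac\varepsilon2\|u_n\|_\infty\{N(h)+p^{-1/2}\|h\|\}.$$
Embed $h$ as $(Th,h)$ in $L^1(G_0|_{(-\infty,0)})\oplus L^2(f_0)$ and apply the Hahn–Banach theorem. We obtain $u_{n+1}$ and $r_n$ such that, for all $h$,
$$\int_0^\infty u_n\rho\,Th\,dG_0+\int_{-\infty}^0u_{n+1}(|\gamma|)\,Th\,dG_0=\int r_nhf_0 .$$
Both $\|u_{n+1}\|_\infty$ and $\sqrt p\,\|r_n\|$ are at most $\frac\varepsilon2\|u_n\|_\infty$. Start from $u_0=1$, and put $u=\sum_{n\ge1}u_n$ and $r=\sum_{n\ge0}r_n$. Then $|u|\le\varepsilon$, $\|r\|\le\varepsilon/\sqrt p$, and
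$$\Big[\big\{(1+u)\rho\,1_{\gamma>0}+u(|\gamma|)\,1_{\gamma<0}\big\}G_0\Big]*\phi_\sigma=rf_0.\tag{S9}$$

Consider two laws for $\gamma$ and a label $S\in\{\pm1\}$. Under $P_0$, let $\gamma\sim G_0$ and $S=\operatorname{sgn}\gamma$. Let $P_1$ be proportional to
$$\{1+u(|\gamma|)\}\,G_0(d\gamma)\,\{\delta_{\operatorname{sgn}\gamma}+\rho(|\gamma|)\,\delta_{-\operatorname{sgn}\gamma}\}(dS).$$
By (S9), before normalization the densities of $(\hat\gamma,S)$ differ by $r(x)f_0(x)$ at $S=-1$ and by $r(-x)f_0(x)$ at $S=1$. So the normalizing constant is within $2\varepsilon$ of $1$, and $P_1$ satisfies Assumption 3 for small $\varepsilon$. Under $P_1$,
$$E(S\mid\gamma)=\operatorname{sgn}\gamma-\delta\gamma\qquad\text{for }|\gamma|\le2\Lambda .$$
The probability that $|\gamma_j|>2\Lambda$ for some $j\le p$ is at most $0.14$.

*The bound for $R_p$.* Under both laws, let $\Gamma=2S$ with probability $3/4$ and $\Gamma=-2S$ otherwise, so that $E(\Gamma\mid\gamma,S)=S$. Under $P_0$, the density of $(\hat\gamma,\Gamma)$ is at least $f_0/4$ at each value of $\Gamma$. The $\chi^2$ divergence for one SNP is therefore at most
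$$8\|r\|^2/(1-2\varepsilon)^2\le1/(8p).$$
So the total variation distance between the two samples is below $0.2$.

Under $P_1$, now replace $\Gamma$ by $\Gamma-\delta\gamma$ when $|\gamma|>2\Lambda$. This adds at most $0.14$ to the distance. Both laws now satisfy Assumption 2 with $\mu=1$ and $|\alpha|\le3$, and their slopes are $0$ and $-\delta$. Adding outcome noise cannot increase the distance. Le Cam's two-point bound gives $R_p\ge c\delta$.

*The bound for $R_p^{\rm ind}$.* Let $\mu^2=2\varepsilon\sigma_Y^2\Lambda/\sqrt p$. For small $\varepsilon$, $\mu\le\min(\sigma_Y,1)$. Compare three models:

- (I) $\gamma\sim P_0$ and $\Gamma=\mu\operatorname{sgn}\gamma$;
- (II) $(\gamma,S)\sim P_1$ and $\Gamma=\mu S$;
- (III) $\gamma\sim P_1$ and $\Gamma=\mu(\operatorname{sgn}\gamma-\delta\gamma)$.

Models (I) and (III) have $\alpha=\mu\operatorname{sgn}\gamma$, and their slopes differ by $\mu\delta\ge c(\Lambda\sqrt p)^{-1/2}$.

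Under (I), the density of $(\hat\gamma,\hat\Gamma)$ is at least $f_0(x)\min_\pm\phi_{\sigma_Y}(y\pm\mu)$. By (S9), the $\chi^2$ divergence of (II) from (I) is at most $C\varepsilon^2/p$.

Given $\gamma$ with $|\gamma|\le2\Lambda$, the variable $\hat\Gamma$ has the same mean under (II) and (III). Put $Y=\mu\{S-E(S\mid\gamma)\}/\sigma_Y$. Then $|Y|\le2$ and $E(Y^2\mid\gamma)\le2\delta|\gamma|\mu^2/\sigma_Y^2$. By the Hermite expansion of the likelihood ratio, the conditional $\chi^2$ divergence of (II) from (III) is
$$\sum_{k\ge2}\frac{E(Y^k\mid\gamma)^2}{k!}\le C\,E(Y^2\mid\gamma)^2\le C\varepsilon^4\gamma^2/p .$$
Its average over $\gamma$ is at most $C\varepsilon^4/p$. Thus the samples from (I) and (III) are within total variation distance $0.14+C\varepsilon<1/2$, and Le Cam's bound applies again. $\square$

### S.5 Proofs of the theorems

**Proof of Theorem 1.** The bounds on $\theta$ were proved in Step 2 and (S6).

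For the upper bound, Lemma 3 with $M=\sqrt p$ shows that the minimum of $J$ is at most $(\log p)^Cp^{-\theta/2}$. Now apply Proposition 1.

For the lower bound, let $h\in L^2(f_0)$ and $g=Th$. The function $g$ is entire, and the Cauchy–Schwarz inequality gives
$$|g(z)|^2\le\|h\|^2e^{\kappa y^2}\int\frac{\phi_\sigma(u-x)^2}{f_0(u)}\,du=\frac{1+\kappa}{\sqrt{1+2\kappa}}\,\|h\|^2e^{2Q_+(z)} .$$
So $F=g\phi$ satisfies
$$|F|\le\sqrt{1+\kappa}\,\|h\|\,e^{(1+\kappa)Q}.\tag{S10}$$
Put $x_0=2\sqrt{\log p}$. Using Lemma 1 on $(0,x_0)$ and the Cauchy–Schwarz inequality beyond $x_0$,
$$\int_0^\infty\gamma|g|\phi\le Cx_0^2\,N(h)^{1-\theta}\|h\|^\theta+p^{-1/2}\|h\|\le Cp^{\theta/2}\log p\,\{N(h)+p^{-1/2}\|h\|\}.$$
Thus Lemma 4 applies with $\Lambda=Cp^{\theta/2}\log p$. $\square$

**Proof of Theorem 2.**

*(a) Sufficiency.* By Lemma 3, applied at any one fixed strength, there is a polynomial $g\ge0$ with $\int g\phi=1$ whose degree $d$ and leakage $b$ make $(d+1)^2b$ as small as we wish. Keep $g$ fixed, and let $h$ solve $Th=g$ at the actual noise level. Each $h_k$ is a fixed polynomial in $(x,\sigma)$, so $\nu\le C_g(1+\sigma)^{d+2}=p^{o(1)}$. Proposition 1 gives $\limsup R_p\le C(d+1)^2b$.

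*(a) Necessity.* Suppose that $\kappa_p\le p^{-c_0}$ along a subsequence, and fix an integer $k>1/c_0$. We match moments, as in [21].

In the null model, $\gamma\sim N(0,1)$, $Y$ is independent and uniform on $[-1,1]$, and $\Gamma=\operatorname{sgn}\gamma+Y$. In the alternative, the density of $(\gamma,Y)$ is multiplied by $1+u$, and $\Gamma=\delta\gamma+\operatorname{sgn}\gamma+Y$. Here $u$ ranges over bounded functions with $\int_{-1}^1u(\gamma,y)\,y\,dy=0$ for every $\gamma$. This constraint preserves Assumption 2.

The joint moments of $(\gamma,\Gamma)$ of degrees $0$ to $k$ are affine in $u$. At $\delta=0$, the linear part of this map is onto. Otherwise some nonzero polynomial $\Pi$ would be orthogonal to every such $u$, and so $\Pi(\gamma,\operatorname{sgn}\gamma+y)=c(\gamma)y$ almost everywhere. Then $\Pi$ would be affine in its second argument, with $\Pi(\cdot,1)\equiv0$ and $\Pi(\cdot,-1)\equiv0$. This forces $\Pi=0$.

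Restrict $u$ to a finite-dimensional space on which the linear part is invertible. By continuity, for a small fixed $\delta>0$ there is a $u$ with $\|u\|_\infty=O(\delta)$ that matches all these moments to the null model. Both laws then satisfy Assumptions 2 and 3.

Divide the data by their standard errors, and expand both densities in Hermite polynomials about the standard bivariate normal. The terms of degree at most $k$ agree. Both laws of $(\gamma,\Gamma)$ are sub-Gaussian, so the terms of degree $n$ contribute at most $(C\kappa)^n$ to the squared norm of the difference. The null law has mean zero, so by Jensen's inequality its density is at least a constant times the standard normal density. The $\chi^2$ divergence is therefore $O(\kappa^{k+1})=o(1/p)$. Hence $R_p\ge c\delta$ along the subsequence.

*(b) Sufficiency.* Suppose $\kappa\ge c_0\log p$. Take a fixed smooth bump $h\ge0$ supported in $[x_0,x_0+1]$, where $x_0^2=2/c_0$, and normalize it. As $\sigma\to0$, the quantities $\tau$, $1/v$ and $\nu$ stay bounded. Also $b(h)\le Ce^{-\kappa x_0^2/2}\le C/p$. Proposition 1 gives $R_p=O(p^{-1/2})$.

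*(b) Necessity.* Suppose $\kappa=o(\log p)$ along a subsequence. Scaling up both noise levels can only increase $R_p$, so we may assume $\kappa\ge1$. By (S10), $|F(z)|\le\|h\|e^{C\kappa(1+|z|^2)}$ with an absolute constant $C$. Apply the second part of Lemma 1 with the exponent $\theta_1=\theta(1)$.

Given $\eta>0$, choose $x_0$ so that $\int_{x_0}^\infty\gamma|g|\phi\le\eta\|h\|/2$. Young's inequality then gives
$$\int_0^\infty\gamma|g|\phi\le e^{C_\eta\kappa}N(h)^{1-\theta_1}\|h\|^{\theta_1}+\tfrac\eta2\|h\|\le e^{C_\eta'\kappa}N(h)+\eta\|h\| .$$
Since $e^{C'_\eta\kappa}=p^{o(1)}$, (S8) holds with $\Lambda=\eta\sqrt p$ for large $p$. Hence $\sqrt pR_p\ge c/\eta$ eventually, and $\eta$ is arbitrary. $\square$

**Proof of Theorem 3.** The lower bound is the second part of Lemma 4, with $\Lambda=Cp^{\theta/2}\log p$.

For the upper bound we first build an estimator from second moments. Define vectors in $\mathbb R^3$ by
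$$\mathbf u(a)=\big(E\gamma^{2i}(\Gamma-a\gamma)^2\big)_{i=1}^3,\qquad\mathbf u_j=\big(E|\gamma|^{2i+j}\big)_{i=1}^3 .$$
Under strong InSIDE, with $\delta=a-\beta$,
$$\mathbf u(a)=E(\alpha^2\mid\gamma\ne0)\,\mathbf u_0-2\delta\mu\,\mathbf u_1+\delta^2\mathbf u_2 .$$
The matrix $(\mathbf u_0,\mathbf u_1,\mathbf u_2)$ has bounded entries. By Andréief's identity, its determinant is
$$\tfrac16E\Big[\gamma_1^2\gamma_2^2\gamma_3^2\prod_{i<j}(\gamma_j^2-\gamma_i^2)(|\gamma_j|-|\gamma_i|)\Big].$$
The integrand is nonnegative, so Assumption 3 bounds the determinant below by a positive constant.

Hermite polynomials in $(\hat\gamma,\hat\Gamma)$ give unbiased estimates of $\mathbf u_0$ and of the coefficients of $\mathbf u(a)$. Their largest error $\Delta'$ satisfies $E\Delta'\le Cp^{-1/2}$. Let $(\tilde\beta,\tilde c)$ minimize $|\hat{\mathbf u}(a)-c'\hat{\mathbf u}_0|$ over $|a|\le B$ and $0\le c'\le B^2$. Comparison with the true values gives $|\mathbf u(\tilde\beta)-\tilde c\,\mathbf u_0|\le C\Delta'$, and hence
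$$|\mu||\tilde\beta-\beta|+|\tilde\beta-\beta|^2\le C\Delta'.\tag{S11}$$

Now put $M=p^{1/(4-2\theta)}$ and $\mu_*=M/\sqrt p\ge p^{-1/4}$, and take $h$ from Lemma 3. Write $\ell$ for a power of $\log p$ that may change from line to line. Since $M^{2-\theta}=\sqrt p$, both $\mu_*b(h)$ and $(E\Delta^2)^{1/2}$ are at most $\ell/M$. Report $\hat\beta_h$ if $|\hat\mu_h|\le\mu_*$, and report $\tilde\beta$ otherwise.

Outside an event of probability at most $\ell/M$, (S1) holds. For large $p$ it gives $|\hat\mu_h-\mu|\le|\mu|/4+\ell\Delta$. There are three cases.

- If $|\hat\mu_h|\le\mu_*$, then $|\mu|\le2\mu_*+\ell\Delta$. By (S1), the error is at most $\ell\{\mu_*b(h)+\Delta\}$.
- If $|\hat\mu_h|>\mu_*$ and $|\mu|\ge\mu_*/2$, then by (S11) the error is at most $C\Delta'/\mu_*$.
- Otherwise $\ell\Delta\ge\mu_*$, which has probability at most $\ell/(M\mu_*)^2$, and the error is at most $C\sqrt{\Delta'}$. By the Cauchy–Schwarz inequality, this case contributes at most $\ell p^{-1/4}/(M\mu_*)$ to the risk.

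Each case contributes at most $\ell/M$. $\square$

**Proof of Theorem 4.** For some $x_0$ we have $f_0(x)\ge c\,\phi_\sigma(|x|+x_0)$. So for $h\in L^2(f_0)$, the function $Th$ is entire and $|Th(z)|\le C\|h\|e^{C|z|^2}$.

We claim that for each $\eta>0$ there is a constant $C_\eta$ with
$$\int_0^\infty\gamma|Th|\,dG_0\le\eta\|h\|+C_\eta N(h)\qquad\text{for all }h .$$
If not, there are $h_n$ with $\|h_n\|=1$ and $N(h_n)\to0$ for which the left side exceeds $\eta$. Pass to a weak limit $h$. Then $Th_n\to Th$ pointwise, and $N(h)=0$ by Fatou's lemma. So the entire function $Th$ vanishes on a set of positive Lebesgue measure, and therefore everywhere. The functions $\gamma\,Th_n$ are uniformly $G_0$-integrable, since $Th_n$ is bounded in $L^2(G_0)$ and $\gamma\in L^2(G_0)$. The left side therefore tends to zero, a contradiction.

Thus (S8) holds with $\Lambda=\eta\sqrt p$ for large $p$. Finite variance gives $p\,G_0(|\gamma|>\eta\sqrt p)\to0$. By Lemma 4, $\liminf\sqrt p\,R_p^{\rm ind}\ge c/\sqrt\eta$, and $\eta$ is arbitrary.

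Finally, let $G_0$ be uniform on $[-1,1]$. Cauchy's estimate on $|z|=\sqrt k$ shows that $Th$ is within $C^kk^{-k/2}\|h\|$ of its degree-$k$ Taylor polynomial $q$ on $[-1,1]$. Expanding $q$ in the Legendre polynomials of $[-1,0]$ gives $\sup_{[-1,1]}|q|\le C^k\int_{-1}^0|q|$. Hence
$$\int_0^1\gamma|Th|\,dG_0\le C^k\{N(h)+C^kk^{-k/2}\|h\|\}.$$
With $k=\lceil2\log p/\log\log p\rceil$, this is (S8) with $\Lambda=\exp(C\log p/\log\log p)$. Lemma 4 gives both lower bounds. The proof of (S11) applies to this $G_0$ as well, and it gives $R_p^{\rm ind}\le Cp^{-1/4}$. $\square$

## References

1. Bowden J, Davey Smith G, Burgess S. Mendelian randomization with invalid instruments: effect estimation and bias detection through Egger regression. *Int J Epidemiol* 44, 2015.
2. Burgess S, Thompson SG. Interpreting findings from Mendelian randomization using the MR-Egger method. *Eur J Epidemiol* 32, 2017.
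3. Lin Z, Pan I, Pan W. A practical problem with Egger regression in Mendelian randomization. *PLoS Genet* 18, 2022.
4. Ma Y, Su Y, Liu X, et al. Modified Egger intercept tests for detecting horizontal pleiotropy in two-sample summary-data Mendelian randomization. arXiv:2605.28471, 2026.
5. Bowden J, Del Greco M F, Minelli C, et al. Assessing the suitability of summary data for two-sample Mendelian randomization analyses using MR-Egger regression: the role of the $I^2$ statistic. *Int J Epidemiol* 45, 2016.
6. Ye T, Shao J, Kang H. Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. *Ann Statist* 49, 2021.
7. Ma X, Wang J, Wu C. Breaking the winner's curse in Mendelian randomization: rerandomized inverse variance weighted estimator. *Ann Statist* 51, 2023.
8. Su Y, Ma Y, Yin P, Wang P. Rerandomized Egger estimator in two-sample summary-data Mendelian randomization. arXiv:2507.09634, 2025.
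9. Dudbridge F, et al. Getting to GRIPS with MR-Egger: modelling directional pleiotropy independently of allele coding. 2025.
10. Hartwig FP, Davey Smith G, Dudbridge F, Bowden J. The INSIDE assumption under all positive coding: interpretation and partial empirical assessment. arXiv:2609.37347, 2026.
11. Butucea C, Taupin M-L. New M-estimators in semi-parametric regression with errors in variables. *Ann Inst H Poincaré Probab Statist* 44, 2008.
12. Chen J, Gu J, Kwon S. Empirical Bayes shrinkage (mostly) does not correct the measurement error in regression. arXiv:2503.19095, 2025.
13. Eckles D, Ignatiadis N, Wager S, Wu H. Noise-induced randomization in regression discontinuity designs. *Biometrika* 112, 2025.
14. Donoho DL, Liu RC. Geometrizing rates of convergence, II. *Ann Statist* 19, 1991.
15. Polyanskiy Y, Wu Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
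16. Batenkov D, Demanet L, Mhaskar HN. Stable soft extrapolation of entire functions. *Inverse Problems* 35, 2019.
17. Stefanski LA. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm Statist Theory Methods* 18, 1989.
18. Thale JS. Univalence of continued fractions and Stieltjes transforms. *Proc Amer Math Soc* 7, 1956.
19. Hörmander L. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.
20. van Eijndhoven SJL, Meyers JLH. New orthogonality relations for the Hermite polynomials and related Hilbert spaces. *J Math Anal Appl* 146, 1990.
21. Wu Y, Yang P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann Statist* 48, 2020.
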